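\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem*{Theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\alg}{^{\mathrm{alg}}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\ecl}{ecl}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Embedding Arbitrary Inputs through a Few Neurons\\ of a Generic tanh Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takens' theorem recovers the state of a generic autonomous system from finitely many values of a generic observation. We prove a counterpart for discrete-time tanh networks driven by an unknown and arbitrary input. Suppose the network has $N$ neurons and $m$ input channels, and fix any bias and any linear measurement of rank at least $2m+1$. For all weights outside a closed null set, $2N+1$ consecutive measurements determine the state and the input at the first of these instants. This holds simultaneously for every state and every input. When the measurement records $2m+1$ neurons, no matter which, the map from an initial state and a block of inputs to $3N+1$ or more measurements is an injective immersion. If such a network also has the unique solution property on a compact input space, these neurons carry a causal embedding of all left-infinite inputs. The number $2m+1$ is optimal when $m\ge1$ and $N\ge 4m+2$. Since only finitely many weights can be perturbed, the proofs count transcendence degrees, using Ax's theorem on Schanuel's conjecture.
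\end{abstract}

\section{Introduction} \label{Sec_Intro}

An experimenter who studies a nervous system records from a small part of it, and often has no record of the stimulus. An engineer who builds a reservoir computer in hardware may be able to attach only a few wires to it. Both would like to know how much of the stimulus, and of the unseen activity, survives in what they record. We show that in the standard model of a recurrent network, with generic weights, all of it survives. The number of recordings needed depends on the dimension of the stimulus and not on the size of the network.

The model is the state space system
\begin{eqnarray}
x_{n+1} &=& g(u_n,x_n) := \tanh(Wx_n+Au_n+b), \label{eqn1}\\
y_n &=& Cx_n, \label{eqn2}
\end{eqnarray}
with input $u_n\in\R^m$, state $x_n\in \R^N$ and measurement $y_n\in\R^p$. The function $\tanh$ acts on each coordinate, and $C$ has rank $p\ge1$. We call $(W,A)$ the weights. When they are drawn at random, \eqref{eqn1} is the echo state network of reservoir computing \cite{JH}.

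Our starting point is the work of Manjunath \cite{M}. Let the inputs take values in a compact set $U$. A driven system $g$ has the \emph{unique solution property} (USP) if each bi-infinite input $\bar u$ admits just one bi-infinite solution $\Psi(\bar u)$. It is shown in \cite{M} that the USP yields a continuous \emph{causal mapping} $H$ from left-infinite inputs to left-infinite solutions. If $g(\cdot,x)$ is injective for all $x$, then $H$ and $\Psi$ are embeddings. The input needs no structure for this, but all $N$ coordinates of the state are used. As that paper points out, nothing hidden is reconstructed, and so the result does not generalize Takens' theorem.

Recall that Takens' theorem \cite{T} concerns a diffeomorphism of a compact $N$-manifold and a real-valued observation. For a generic pair, $2N+1$ successive observations embed the manifold. The corresponding object for \eqref{eqn1}--\eqref{eqn2} is the delay map
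\begin{equation}\label{eq_Phi}
\Phi_T:\R^{N+mT}\to\R^{p(T+1)},\qquad (x_0,u_0,\ldots,u_{T-1})\mapsto(y_0,\ldots,y_T).
\end{equation}
Here $m$ new unknowns enter at each step. We ask whether the two kinds of embedding can be had at once: can an arbitrary input \emph{and} the hidden state be recovered from a measurement of low rank? Theorems~\ref{Thm1}--\ref{Thm4} give the following answer.

\begin{Theorem*}
Fix any $b$ and any $C$ of rank $p\ge 2m+1$. The following hold for all $(W,A)$ outside a closed set of Lebesgue measure zero.
\begin{enumerate}
\item[(i)] For every initial state and every input, $y_0,\ldots,y_{2N}$ determine $x_0$ and $u_0$.
\item[(ii)] If $C$ records $p$ of the neurons, then $\Phi_T$ is injective for $T\ge 2N$, and is an injective immersion for $T\ge3N$.
\end{enumerate}
If instead $1\le p\le 2m$ and $N\ge4m+2$, then for every $b$ and $C$ there is a nonempty open set of weights for which $g$ has the USP and two different constant inputs produce the same measurements at all times.
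\end{Theorem*}

Thus, for a scalar input, any three neurons of a generic network determine the input and all the other neurons. No contraction is assumed in (i) and (ii). For $m=0$ we obtain Takens' theorem within the family of tanh networks, with a prescribed observation and with a longer window for the immersion. When the USP holds, we also find exactly when the measurement retains the causal embedding of \cite{M}. For $C$ and $(W,A)$ as in (i), this happens if and only if $u\mapsto Cg(u,x)$ is injective at each reachable state $x$ (Theorem~\ref{Thm3}).

The proof accounts for the number $2m+1$. It spends one measurement on each input channel that is unknown, one on each channel that is allowed to be arbitrary rather than typical, and one more on the state. Hence the following ranks suffice for (i), for almost all weights:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
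 & every input & almost every input block\\ \hline
input unknown & $2m+1$ & $m+1$\\ \hline
input known & $m+1$ & $1$\\ \hline
\end{tabular}
\end{center}

Counts of this kind have precedents when the system or the observation ranges over a rich class of functions. The autonomous case is treated in \cite{T,Ae,SYC}, and the saving obtained by discarding a null set of states in \cite{BGS}. Stark, Broomhead, Davies and Huke \cite{SBDH} prove delay embedding theorems for stochastically forced systems, in which the reconstruction depends on the forcing sequence. Multivariate signals are used to handle dynamical noise in \cite{MBHH}. For known inputs, observability is generic among smooth systems with more outputs than inputs; this is due to Gauthier and Kupka \cite{GK} in continuous time and to Ammar and Vivalda \cite{AV} in discrete time. Closest to our threshold is the theorem of Busvelle and Gauthier \cite{BG} that three outputs generically identify one unknown scalar function in a differential system. Such genericity statements do not decide what happens in a prescribed finite-dimensional family with a prescribed measurement.

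For recurrent networks themselves, Albertini and Sontag \cite{AS} characterize observability in the sense that any two states are distinguished by \emph{some} known input. The number of observed nodes needed in threshold and ReLU networks is studied in \cite{SCA}. Another line of work embeds a finite-dimensional deterministic source in the full state of a reservoir \cite{HHD,GHO,AOR}, or in two successive full states \cite{MCS}. That is a different question from ours, since our inputs fill the infinite-dimensional space $U^{\Z}$ and most of the state is unseen. The recovery of the weights of feedforward tanh networks \cite{F,GT} is also different, since we take the weights as known.

The difficulty in our setting is that the same matrix $W$ acts at every step. Two trajectories in a window of length $2N$ contain far more than $N$ state vectors, so a perturbation of $W$ cannot move them independently. The input may also steer the network into coincidences between different neurons and different times. We deal with all such coincidences together. The number $\tanh a$ is a rational function of $e^{a}$. For generic weights, Ax's theorem \cite{Ax} implies that the pre-activations and their exponentials have transcendence degree at least the rational linear dimension of the pre-activations, modulo a field of constants. We show that each step during which two different trajectories have equal measurements lowers the first quantity relative to the second. The initial surplus is less than $2N$, so this cannot go on for long. The difference of these two quantities is the predimension of Hrushovski and Zilber \cite{Hr,Z}. Unconditional Schanuel inequalities over generic parameters go back to Kirby \cite{K} and to Bays, Kirby and Wilkie \cite{BKW}. The new part of the argument is the count along trajectories.

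In Section~\ref{Sec_Prelim} we fix the setting and describe the generic weights. In Section~\ref{Sec_DSP} we show that the measurements separate trajectories, and in Section~\ref{Sec_Inf} we prove the infinitesimal version. In Section~\ref{Sec_Embedding} we deduce the embeddings and show that $2m+1$ is optimal. Section~\ref{Sec_Conclusions} concludes.

\section{Preliminaries} \label{Sec_Prelim}

{\bf Setting.} Throughout, $b\in\R^N$ and the real $p\times N$ matrix $C$ of rank $p$ are fixed. A \emph{trajectory of length $T$} consists of a state $x_0\in\R^N$ and inputs $u_0,\ldots,u_{T-1}\in\R^m$, together with
$$a_{t+1}:=Wx_t+Au_t+b,\qquad x_{t+1}:=\tanh a_{t+1}\qquad(0\le t<T).$$
We fix two subsets of $\{1,\ldots,m\}$, which may overlap: the set $I_1$ of \emph{unknown} channels and the set $I_2$ of \emph{arbitrary} channels. Let $m_1$ and $m_2$ be their sizes. In Sections~\ref{Sec_Prelim}--\ref{Sec_Inf} we assume that $p>m_1+m_2$, that is,
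\begin{equation}\label{eq_q}
q:=p-m_1\ge m_2+1 .
\end{equation}
The values $v=(v_t^i)_{i\notin I_2,\,0\le t<3N}$ of the channels outside $I_2$ are treated as parameters, and we put $\theta:=(W,A,v)$. A trajectory of length at most $3N$ is \emph{admissible} if $u_t^i=v_t^i$ whenever $i\notin I_2$. In the main case $I_1=I_2=\{1,\ldots,m\}$ there is no $v$, and every trajectory is admissible. The table in Section~\ref{Sec_Intro} corresponds to $m_1,m_2\in\{0,m\}$.

\medskip\noindent
{\bf Notation.} Let $c$ be a finite tuple of numbers. We write $\td(c/K)$ for its transcendence degree over a field $K\subset\C$, and $K\alg$ for the algebraic closure of $K$ in $\C$. For real $c$, we write $\langle c\rangle$ for the $\Q$-span of its entries, and $\ldim(c/\Lambda)$ for the dimension of this span modulo a $\Q$-subspace $\Lambda\subset\R$. Both $\td$ and $\ldim$ are additive in towers.

A subspace of $\C^N$ is \emph{defined over} $K$ if it is spanned by vectors in $K^N$. For an index set $S$, we denote restriction to the coordinates in $S$ by $x|_S$, and we identify $\C^S$ with the vectors that vanish outside $S$. Coordinates of time-indexed vectors are written as superscripts.

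\subsection{Generic weights}

We recall the facts that we need about the exponential-algebraic closure $\ecl$ on $\R$. A number belongs to $\ecl(B)$ if it is a coordinate of a nonsingular real solution of a square system of exponential-polynomial equations, with coefficients in the exponential ring generated by $B$. The set $\ecl(B)$ is a field closed under $\exp$, and it is countable if $B$ is \cite[Section 3]{K}. The operator $\ecl$ is a pregeometry, and so has a dimension function $\dim_{\ecl}$ \cite[Theorem 1.1]{K}. Ax's theorem implies that, if $k=\ecl(k)$, then every finite real tuple $c$ satisfies
\begin{equation}\label{eq_Kirby}
\td(c,e^c/k)\ge\ldim(c/k)+\dim_{\ecl}(c/k);
\end{equation}
see \cite[Theorem 1.2]{K}.

From now on, $k$ is the $\ecl$-closure of the entries of $b$ and $C$. We use the following facts without comment. Since $e^{2a}=(1+\tanh a)/(1-\tanh a)$, the number $e^\lambda$ is algebraic over $k(\tanh c)$ for every $\lambda\in k+\langle c\rangle$. If $\Lambda\subset K$, then $\td(c/K)\le\ldim(c/\Lambda)$. If $e^\Lambda\subset K\alg$, then $\td(\tanh c/K)\le\ldim(c/\Lambda)$.

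\begin{Definition}\rm
Put $K_0:=k(\theta)$. We call $\theta$ \emph{generic} if its entries are algebraically independent over $k$, and every finite real tuple $c$ satisfies
\begin{equation}\label{eq_Sch}
\td(c,\tanh c/K_0)\ge\ldim(c/k).
\end{equation}
\end{Definition}

\begin{Lemma}\label{Lemma_generic}
Lebesgue almost every $\theta$ is generic.
\end{Lemma}

\noindent{\bf Proof.} Let $\theta$ have $n$ entries. Consider the set of $\theta$ for which $\theta_j\in\ecl(k\cup\{\theta_i:i\ne j\})$. It is a countable union of projections of locally closed sets, so it is $\sigma$-compact. It meets each line parallel to the $j$th axis in a countable set, so it is null. Hence $\dim_{\ecl}(\theta/k)=n$ for almost every $\theta$. For such a $\theta$, apply \eqref{eq_Kirby} to $(\theta,c)$:
\begin{align*}
\ldim(\theta,c/k)+n&\le\td(\theta,c,e^c,e^\theta/k)\\
&\le\td(\theta/k)+\td(c,e^c/K_0)+\ldim(\theta/k+\langle c\rangle).
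\end{align*}
Thus $\ldim(c/k)+n\le\td(\theta/k)+\td(c,e^c/K_0)$. The empty tuple $c$ gives $\td(\theta/k)=n$, and then \eqref{eq_Sch} follows. $\blacksquare$

\begin{Remark}\rm\label{Rem_closed}
The two properties of $\theta$ introduced in Definitions~\ref{Def_DSP} and \ref{Def_IDSP} below are first-order definable in the real exponential field, which is o-minimal \cite{W}. A definable null set has less than full dimension, and so does its closure. Hence, once such a property is proved for generic $\theta$, it holds outside a \emph{closed} null set.
\end{Remark}

Let $\theta$ be generic. Put $\Gamma:=W^{-1}A$ and $k_1:=k(\Gamma,v)$. Then $K_0=k_1(W)$, and the entries of $(W,\Gamma,v)$ are algebraically independent over $k$. We shall use three subspaces of $\C^N$:
$$Y_1:=\ker C+\Gamma\C^{I_1},\qquad L:=WY_1,\qquad M:=\Gamma\C^{I_2}.$$
Since $a_{t+1}=W(x_t+\Gamma u_t)+b$, every admissible trajectory satisfies
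\begin{equation}\label{eq_step}
x_t-W^{-1}a_{t+1}\in K_0^N+M .
\end{equation}

\begin{Lemma}\label{Lemma_position}
Let $\theta$ be generic.
\begin{enumerate}
\item[(i)] If $R\subset\C^N$ is defined over $k$, and $Y\subset\C^N$ is defined over $k_1$ and has codimension $j$, then $\dim(R\cap WY)=\max(0,\dim R-j)$.
\item[(ii)] The map $C\Gamma$ is injective on $\C^{I_1}$. Hence $Y_1=\ker C\oplus\Gamma\C^{I_1}$ has codimension $q$, and the projection $\pi:Y_1\to\ker C$ is defined over $k_1$.
\item[(iii)] The space $L$ contains no nonzero vector of $k^N$. If $S$ is the support of a nonzero vector of $L$, then $|S|\ge q+1$ and $\dim(L\cap\C^S)=|S|-q$.
\item[(iv)] If $|S|>m_2$, then $M$ and $M|_S$ have dimension $m_2$, and $M|_S$ contains no nonzero vector of $k^S$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.} A matrix whose entries are polynomials in algebraically independent variables has the largest rank attained by any specialization of those variables. For (i), apply this over $k_1$ to the matrix formed by a basis of $R$ and by $W$ times a basis of $Y$. For (ii), apply it over $k$ to the columns of $C\Gamma$ indexed by $I_1$. For (iv), apply it to the $S\times I_2$ block of $\Gamma$, with a nonzero vector of $k^S$ adjoined. Statement (iii) is (i) with $Y=Y_1$, and with $R$ a line or $R=\C^S$. $\blacksquare$

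\medskip
The next lemma turns generic linear equations into a loss of transcendence degree.

\begin{Lemma}\label{Lemma_cut}
Let $\theta$ be generic, let $K_0\subset K\subset\R$ be a field, and let $\Lambda\subset K$ be a $\Q$-subspace. Let $c\in\R^N$ and $r=\ldim(c/\Lambda)$. Then $c\in\Lambda^N+R$ for an $r$-dimensional subspace $R$ defined over $\Q$. Suppose also that $c\in(K\alg)^N+WY$, where $Y$ is defined over $k_1$ and has codimension $j$. Then
$$c\in(K\alg)^N+(R\cap WY)\quad\mbox{and}\quad\td(c/K)\le\max(0,r-j).$$
\end{Lemma}

\noindent{\bf Proof.} Express the entries of $c$ in a basis of their span modulo $\Lambda$. The coefficients form a rational $N\times r$ matrix of rank $r$, and $R$ is its column space. Under the further hypothesis, $c$ lies in two affine spaces defined over $K\alg$. Their intersection is a nonempty affine space defined over $K\alg$ with direction $R\cap WY$. Now use Lemma~\ref{Lemma_position}(i). $\blacksquare$

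\section{Delay Separation Property of a Driven System}\label{Sec_DSP}

Here we show that two trajectories that start differently cannot have the same measurements for long.

\begin{Definition}\rm\label{Def_DSP}
Let $T=2N-p+1$. We say that $\theta$ has the \emph{delay separation property} (DSP) if the following holds. Let $(x_t,u_t)$ be an admissible trajectory of length $T$, and let $(x'_t,u'_t)$ be any trajectory of length $T$ with $u_t-u'_t\in\R^{I_1}$ for all $t$. If $Cx_t=Cx'_t$ for $0\le t\le T$, then $x_0=x'_0$ and $u_0=u'_0$.
\end{Definition}

The proof needs two lemmas about pairs of values of $\tanh$. Let $a\ne a'$ be real, let $x=\tanh a$ and $x'=\tanh a'$, and put
\begin{equation}\label{eq_pair}
\delta=x-x',\quad z=\frac{x+x'}2,\quad\omega=e^{2(a-a')},\quad P=1+\frac\delta2,\quad Q=1-\frac\delta2.
\end{equation}
Then $P$ and $Q$ are positive and distinct, and $\omega\notin\{0,1\}$. The formula $\tanh(a-a')=(x-x')/(1-xx')$ becomes
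\begin{equation}\label{eq_conic}
z^2=\frac{Q^2\omega-P^2}{\omega-1}=\frac{\delta^2}4-\frac{\omega+1}{\omega-1}\,\delta+1 .
\end{equation}

In both lemmas, $a,a'\in\R^S$ differ in every coordinate, and \eqref{eq_pair} is read coordinatewise. Further, $K\subset\C$ is an algebraically closed field, and $V\subset\C^S$ is a subspace defined over $K$. Both proofs use a field $E\supset K$ containing every $z_i^2$, and the normalized trace $\mathrm{tr}:E(z)\to E$. If $w\in E(z)$ and $w^2\in E$, then $\mathrm{tr}(w)=w$ when $w\in E$, and $\mathrm{tr}(w)=0$ otherwise. Applied coordinatewise, $\mathrm{tr}$ preserves membership in $V$, because $V$ is given by linear equations over $K$.

The first lemma treats the case in which $\delta$ is fixed while $\omega$ varies.

\begin{Lemma}\label{Lemma_A}
Suppose that $V$ contains no nonzero rational vector, that $\delta\in K^S$ and $x\in K^S+V$, and that $\mu:=\td(x/K)\ge1$. Then the $\omega_i$ generate a subgroup of $\C^\times/K^\times$ of rank at least $\mu+1$.
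\end{Lemma}

\noindent{\bf Proof.} By \eqref{eq_conic}, $K(\omega_i)=K(z_i^2)$. Thus $\td(\omega/K)=\mu$, and the rank is at least $\mu$. Suppose that it equals $\mu$. As $\C^\times/K^\times$ is torsion-free, the subgroup has a basis $\tau=(\tau_1,\ldots,\tau_\mu)$. So
$$\omega_i=c_i\tau^{n_i},\qquad c_i\in K^\times,\quad n_i\in\Z^\mu,$$
and $\tau$ is algebraically independent over $K$. Let $E=K(\tau)$.

If $n_i=0$, then $z_i\in K$. If $n_i\ne0$, consider
$$f_i:=(\omega_i-1)^2z_i^2=(Q_i^2\omega_i-P_i^2)(\omega_i-1)$$
in the factorial ring $K[\tau_1^{\pm1},\ldots,\tau_\mu^{\pm1}]$. Each of the two factors is a nonunit, and is squarefree because one of its partial derivatives is a unit. The factors are coprime since $P_i^2\ne Q_i^2$. So $f_i$ is a squarefree nonunit, and $z_i\notin E$. Fix an index $i$ with $n_i\neq0$.

\smallskip\noindent
{\bf Claim.} If $z_j/z_i$ is a nonzero element of $E$, then it equals $\pm1$ or $\pm P_iQ_i/z_i^2$.

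\smallskip\noindent
{\bf Proof of Claim.} We have $z_j\notin E$, so $n_j\ne0$. The squarefree elements $f_i$ and $f_j$ have a square quotient, so they differ by a unit. Their Newton polytopes are the segments $[0,2n_i]$ and $[0,2n_j]$. Hence $n_j=\pm n_i$. Exchanging $a_j$ and $a'_j$ leaves $z_j$ unchanged and inverts $\omega_j$, so we may assume that $n_j=n_i$. The unit is then a constant, and $f_i$ and $f_j$ have the same roots as quadratics in $\tau^{n_i}$. With $r_i:=P_i^2/Q_i^2$, this says that
$$\{1/c_j,\;r_j/c_j\}=\{1/c_i,\;r_i/c_i\}.$$
The function $\delta\mapsto((2+\delta)/(2-\delta))^2$ is injective on $(-2,2)$, and it takes reciprocal values at $\pm\delta$. So there are two possibilities. In the first, $\delta_j=\delta_i$ and $\omega_j=\omega_i$, whence $z_j^2=z_i^2$. In the second, $\delta_j=-\delta_i$ and $\omega_j=\omega_i/r_i$, whence $z_j^2=P_i^2Q_i^2/z_i^2$ by \eqref{eq_conic}. This proves the claim.

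\smallskip
We have $z\in K^S+V$ and $\mathrm{tr}(1/z_i)=0$. Therefore $\mathrm{tr}(z/z_i)\in V$. By the claim,
$$\mathrm{tr}(z/z_i)=s+z_i^{-2}s',\qquad s\in\{0,\pm1\}^S,\quad s_i=1,\quad s'\in K^S.$$
Since $1$ and $z_i^{-2}$ are linearly independent over $K$, we get $s\in V$. This contradicts the hypothesis on $V$. $\blacksquare$

\medskip
The second lemma treats the case in which $\omega$ is fixed while $\delta$ varies.

\begin{Lemma}\label{Lemma_B}
Let $\tau_1,\ldots,\tau_d$, with $d\ge1$, be algebraically independent over $K$, and let $E=K(\tau)$. Suppose that $\omega\in K^S$, that $x\in E^S+V$, and that
$$\delta=\xi^{(0)}+\tau_1\xi^{(1)}+\cdots+\tau_d\xi^{(d)},\qquad\xi^{(j)}\in K^S.$$
Then there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma\xi^{(j)}\in V$ for $1\le j\le d$.
\end{Lemma}

\noindent{\bf Proof.} The last expression in \eqref{eq_conic} is a quadratic in $\delta_i$ over $K$, and its discriminant is $4\omega_i/(\omega_i-1)^2\ne0$. If $\delta_i\notin K$, then $z_i^2$ is a product of two non-proportional polynomials of degree one in $\tau$, so $z_i\notin E$. If $\delta_i\in K$, then $z_i\in K$. Hence the vector $z^*:=z-\mathrm{tr}(z)$ has $z_i^*=z_i$ in the first case and $z_i^*=0$ in the second. Since $z\in E^S+V$, we have $z^*\in V$.

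Extend the valuation $-\deg$ from $E$ to $E(z)$. By \eqref{eq_conic}, the elements $2z_i^*/\tau_1$ and $\sum_{j\ge1}(\tau_j/\tau_1)\xi^{(j)}_i$ lie in the valuation ring, and their squares have the same residue. So their residues agree up to a sign $\Sigma_{ii}$. The linear equations of $V$ pass to the residue field, where the residues of $\tau_1/\tau_1,\ldots,\tau_d/\tau_1$ are linearly independent over $K$. Hence each $\Sigma\xi^{(j)}$ with $j\geq 1$ satisfies these equations. $\blacksquare$

\begin{Theorem}\label{Thm1}
Fix any $b$ and any $C$ of rank $p>m_1+m_2$. Then every $\theta$ outside a closed null set has the DSP.
\end{Theorem}

\noindent{\bf Proof.} By Lemma~\ref{Lemma_generic} and Remark~\ref{Rem_closed}, we may assume that $\theta$ is generic. Suppose that two trajectories as in Definition~\ref{Def_DSP} have equal measurements, and that $(x_0,u_0)\ne(x_0',u_0')$. Put $\delta_t=x_t-x'_t$ and $\alpha_t=a_t-a'_t$. Then $\delta_t\in\ker C$, and so
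\begin{equation}\label{eq_alpha}
\alpha_{t+1}=W\big(\delta_t+\Gamma(u_t-u'_t)\big)\in L,\qquad\delta_t=\pi W^{-1}\alpha_{t+1}\qquad(0\le t<T).
\end{equation}
By Lemma~\ref{Lemma_position}(ii), $\alpha_1\ne0$. For $t\ge1$ the vectors $\alpha_t$ and $\delta_t$ have the same support, so \eqref{eq_alpha} shows inductively that none of them is zero. In particular $N>p$. By Lemma~\ref{Lemma_position}(iii) and \eqref{eq_q}, each of these supports has at least $m_2+2$ elements.

Let $\Lambda_0=k$. For $1\le t\le T$, define
\begin{align*}
\Lambda_t&:=k+\langle a_s,\alpha_s:1\le s\le t\rangle,\\
F_t&:=K_0\big(a_s,\alpha_s\ (1\le s\le t);\ x_s,x'_s\ (1\le s<t)\big),\\
D_t&:=\dim_\Q(\Lambda_t/k)-\td(F_t/K_0),\\
\rho_t&:=\ldim(\alpha_t/\Lambda_{t-1}),\qquad\kappa_t:=\min(q,\rho_t).
\end{align*}
Note that $\Lambda_t\subset F_t$ and $e^{\Lambda_{t-1}}\subset F_t\alg$. Inequality \eqref{eq_Sch}, applied to $(a_s,a'_s)_{1\le s\le t}$, gives
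\begin{equation}\label{eq_upper}
D_t\le\td(x_t,x'_t/F_t).
\end{equation}

\noindent{\bf Claim.} For $1\le t\le T$, we have $D_t\ge t-1+\kappa_t$ and $D_t\ge1$.

\smallskip
The claim yields a contradiction. Indeed, it gives $D_T\ge2N-p+\kappa_T$, whereas \eqref{eq_upper} and $Cx_T=Cx_T'$ give $D_T\le2N-p$. So $\rho_T=0$. But then $e^{\alpha_T}$ is algebraic over $F_T$, and $x'_T$ is algebraic over $F_T(x_T)$. Now \eqref{eq_upper} gives $D_T\le N<2N-p$.

\smallskip\noindent
{\bf Proof of Claim.} We have $\rho_1\ge1$ by Lemma~\ref{Lemma_position}(iii), and $\td(\alpha_1/K_0)\le\rho_1-\kappa_1$ by Lemma~\ref{Lemma_cut}. Adjoining $a_1$ adds at most $\ldim(a_1/k+\langle\alpha_1\rangle)$ to the transcendence degree. Hence $D_1\ge\kappa_1\ge1$.

Assume the claim for some $t<T$. We pass from $F_t$ to $F_{t+1}$ in three stages:
$$G:=F_t(\alpha_{t+1}),\qquad G':=G(a_{t+1}),\qquad F_{t+1}=G'(x_t).$$
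The last equality holds because $\delta_t\in G^N$ by \eqref{eq_alpha}. Put
\begin{align*}
\gamma&:=\ldim(a_{t+1}/\Lambda_t+\langle\alpha_{t+1}\rangle), & \mu&:=\td(x_t/G'),\\
\epsilon_1&:=\rho_{t+1}-\kappa_{t+1}-\td(G/F_t), & \epsilon_2&:=\gamma-\td(G'/G).
\end{align*}
Then $\epsilon_2\ge0$, and $\epsilon_1\ge0$ by Lemma~\ref{Lemma_cut}. By additivity,
\begin{equation}\label{eq_increment}
(D_{t+1}-\kappa_{t+1})-(D_t-\kappa_t)=\epsilon_1+\epsilon_2+\kappa_t-\mu .
\end{equation}
It suffices to show that the right-hand side is positive. Let $S$ be the support of $\alpha_t$, and let $V=M|_S$. By \eqref{eq_step}, $x_t\in(G')^N+M$. By Lemma~\ref{Lemma_position}(iv), restriction to $S$ is injective on $M$. Hence
\begin{equation}\label{eq_mu}
\mu=\td(x_t|_S/G')\le m_2<q .
\end{equation}
We use the notation \eqref{eq_pair} for the pair $a_t|_S,a'_t|_S$.

\smallskip\noindent
\emph{Case 1: $\rho_t\ge1$.} We show that $\mu<\rho_t$. This is clear if $\mu=0$. Otherwise Lemma~\ref{Lemma_A} applies with $K=(G')\alg$, and the $\omega_i$ have rank at least $\mu+1$ modulo $K^\times$. This rank is at most $\rho_t$, because $e^{\Lambda_{t-1}}\subset K$. Together with \eqref{eq_mu}, this gives $\mu<\kappa_t$, as required.

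\smallskip\noindent
\emph{Case 2: $\rho_t=0$ and $\gamma\ge1$.} Since $\rho_t=0$, the vector $\omega$ is algebraic over $F_t$. By \eqref{eq_conic}, $x_t|_S$ is then algebraic over $G$. So $\mu=0$, and \eqref{eq_step} gives
$$a_{t+1}\in(G\alg)^N+W(\C^{S^c}+M).$$
The space $\C^{S^c}+M$ has codimension $|S|-m_2\ge2$. By Lemma~\ref{Lemma_cut}, $\td(G'/G)\le\max(0,\gamma-2)<\gamma$. Thus $\epsilon_2\ge1$, as required.

\smallskip\noindent
\emph{Case 3: $\rho_t=0$ and $\gamma=0$.} As in Case 2, $\omega$ is algebraic over $F_t$ and $\mu=0$. We must show that $\epsilon_1\ge1$, so suppose that $\epsilon_1=0$. Now $G'=G$, so $x_t$ and $x'_t$ are algebraic over $G$. By \eqref{eq_upper} and the inductive hypothesis,
$$d:=\td(G/F_t)\ge D_t\ge1 .$$
Since $\epsilon_1=0$, it follows that $d=\rho_{t+1}-q$.

Let $K=F_t\alg$. By Lemma~\ref{Lemma_cut}, $\alpha_{t+1}\in K^N+(R\cap L)$, where $R$ is defined over $\Q$ and has dimension $\rho_{t+1}$. The space $R\cap L$ has dimension $d$. We can therefore write
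$$W^{-1}\alpha_{t+1}=w^{(0)}+\tau_1w^{(1)}+\cdots+\tau_dw^{(d)},\qquad w^{(j)}\in K^N\cap Y_1,$$
where $Ww^{(1)},\ldots,Ww^{(d)}$ is a basis of $R\cap L$. The field $E:=K(\tau)=K(\alpha_{t+1})$ contains $G'$ and has transcendence degree $d$ over $K$. So the $\tau_j$ are algebraically independent over $K$.

By \eqref{eq_alpha}, $\delta_t=\pi w^{(0)}+\sum_{j\ge1}\tau_j\pi w^{(j)}$. In particular, every $\pi w^{(j)}$ vanishes outside $S$. Since $x_t|_S\in E^S+V$, Lemma~\ref{Lemma_B} provides a sign matrix $\Sigma$ such that $\pi w^{(1)},\ldots,\pi w^{(d)}$ belong to
$$Y_0:=\{\xi\in\ker C\cap\C^S:\ \Sigma(\xi|_S)\in V\}.$$
This space is defined over $k_1$. It is a proper subspace of $\ker C$, because $\ker C$ contains a nonzero vector of $k^N$, whereas $Y_0$ contains none by Lemma~\ref{Lemma_position}(iv). Thus $Y:=Y_0+\Gamma\C^{I_1}$ has codimension at least $q+1$, and it contains $w^{(1)},\ldots,w^{(d)}$. Lemma~\ref{Lemma_position}(i) now gives
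$$d\le\dim(R\cap WY)\le\max(0,\rho_{t+1}-q-1)=d-1 .$$
This contradiction completes the proof of the claim and of the theorem. $\blacksquare$

\section{Infinitesimal Delay Separation}\label{Sec_Inf}

The delay map in Takens' theorem is an immersion, and this is what makes its inverse Lipschitz. Here we prove the corresponding statement. Along a trajectory, let $J_t$ be the invertible diagonal matrix with entries $1-(x_t^i)^2$, for $t\ge1$. A \emph{variation} of the trajectory is a real solution of
\begin{equation}\label{eq_variation}
\xi_{t+1}=J_{t+1}(W\xi_t+A\eta_t),\qquad\eta_t\in\R^{I_1}.
\end{equation}

\begin{Definition}\rm\label{Def_IDSP}
We say that $\theta$ has the \emph{infinitesimal DSP} if, along every admissible trajectory of length $3N$, each variation with $C\xi_t=0$ for $0\le t\le3N$ has $\xi_0=0$ and $\eta_0=0$.
\end{Definition}

A variation has no exponential to play the role of $\omega$, so the count of Section~\ref{Sec_DSP} does not carry over. We instead start from a linear dependence among the vectors of the variation, and count backwards in time. One more lemma about $\tanh$ is needed.

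\begin{Lemma}\label{Lemma_C}
Let $K\subset\C$ be algebraically closed, and let $\Lambda\subset\R$ be a $\Q$-subspace with $e^\Lambda\subset K$. Let $V\subset\C^N$ be defined over $K$ and contain no nonzero rational vector. If $a\in\R^N$ satisfies $\gamma:=\ldim(a/\Lambda)\ge1$ and $\tanh a\in K^N+V$, then $\td(\tanh a/K)<\gamma$.
\end{Lemma}

\noindent{\bf Proof.} Choose a basis of the group generated by the $2a_i$ in $\R/\Lambda$, and let $\tau_1,\ldots,\tau_\gamma$ be the exponentials of representatives of this basis. Then
$$\tanh a_i=\frac{c_i\tau^{n_i}-1}{c_i\tau^{n_i}+1},$$
where $c_i\in K$ is positive, and the vectors $n_i\in\Z^\gamma$ are not all zero. If the conclusion fails, then $\tau$ is algebraically independent over $K$. The affine equations expressing $\tanh a\in K^N+V$ are then identities in $\tau$. Choose $l\in\Z^\gamma$ such that $n_i\cdot l\ne0$ whenever $n_i\ne0$, and substitute $\tau_j=\zeta^{l_j}$. Subtracting the value at $\zeta=0$ from the value at $\zeta=\infty$ shows that $V$ contains the nonzero vector $(2\,\mathrm{sgn}(n_i\cdot l))_i$. This is a contradiction. $\blacksquare$

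\begin{Theorem}\label{Thm2}
Fix any $b$ and any $C$ of rank $p>m_1+m_2$. Then every $\theta$ outside a closed null set has the infinitesimal DSP.
\end{Theorem}

\noindent{\bf Proof.} Again we may assume that $\theta$ is generic. Suppose that a variation as in Definition~\ref{Def_IDSP} has $(\xi_0,\eta_0)\ne0$. For $0\le t<3N$, put $w_t:=\xi_t+\Gamma\eta_t\in Y_1$. Then $\xi_t=\pi w_t$, and
\begin{equation}\label{eq_w}
Ww_{t-1}=J_t^{-1}\pi w_t\qquad(1\le t<3N).
\end{equation}
We have $w_0\ne0$ by Lemma~\ref{Lemma_position}(ii), and so no $w_t$ is zero. As $\dim Y_1<N$, the vectors $w_{2N},\ldots,w_{3N-1}$ are linearly dependent. Take a shortest dependent run $w_r,\ldots,w_n$ among them, and put $j=n-r\ge1$. Then $w_r,\ldots,w_{n-1}$ are independent, and $w_n$ lies in their span. Rescale the variation so that some coordinate of $w_r$ equals $1$.

For $1\le s\le n+1$, let $\Lambda_s:=k+\langle a_s,\ldots,a_n\rangle$. For $1\le s\le r+1$, define
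\begin{align*}
E_s&:=K_0(w_r;\ x_s,\ldots,x_n;\ a_{s+1},\ldots,a_n),\\
D_s&:=\dim_\Q(\Lambda_s/k)-\td(E_s/K_0),\\
\gamma_s&:=\ldim(a_s/\Lambda_{s+1}),\qquad\nu_s:=\max(0,\gamma_s+m_2-N)\le m_2.
\end{align*}
Thus $\Lambda_{s+1}\subset E_s$ and $e^{\Lambda_s}\subset E_s\alg$. Inequality \eqref{eq_Sch}, applied to $(a_s,\ldots,a_n)$, gives
\begin{equation}\label{eq_upper2}
D_s\le\td(a_s/E_s)\le N .
\end{equation}
We shall contradict this at $s=1$.

\smallskip\noindent
{\bf Claim.} $D_{r+1}-\nu_{r+1}\ge1$.

\smallskip\noindent
{\bf Proof of Claim.} We count transcendence degrees over $k_1$, adjoining the data in the following order. The states $x_{r+1},\ldots,x_n$ contribute at most $\dim_\Q(\Lambda_{r+1}/k)$. The vectors $w_r,\ldots,w_{n-1}\in Y_1$ contribute at most $j(N-q)-1$, in view of the rescaling. The vector $w_n$ contributes at most $j$. Finally, \eqref{eq_w} prescribes $W$ on $j$ independent vectors, so $W$ contributes at most $N(N-j)$. Subtracting $\td(K_0/k_1)=N^2$, we obtain
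$$\td(w_r,x_{r+1},\ldots,x_n/K_0)\le\dim_\Q(\Lambda_{r+1}/k)-(q-1)j-1 .$$
By \eqref{eq_step}, each of $a_{r+2},\ldots,a_n$ adds at most $m_2$. Using \eqref{eq_q}, we get
$$D_{r+1}\ge(q-1)j+1-m_2(j-1)\ge m_2+1,$$
which proves the claim.

\smallskip
Now let $1\le s\le r$, and put $\mu_s:=\td(x_s/E_{s+1})$. We have $E_s=E_{s+1}(x_s,a_{s+1})$. By \eqref{eq_step} and Lemma~\ref{Lemma_cut}, with $\Lambda=\Lambda_{s+2}$ and $Y=M$,
\begin{equation}\label{eq_nu}
\td(a_{s+1}/E_{s+1}(x_s))\le\nu_{s+1}.
\end{equation}
Therefore
\begin{equation}\label{eq_increment2}
(D_s-\nu_s)-(D_{s+1}-\nu_{s+1})\ge\epsilon_s:=\gamma_s-\mu_s-\nu_s .
\end{equation}

Clearly $\mu_s\le\gamma_s$. We also have $\mu_s\le N-q$. To see this, note that backward induction in \eqref{eq_w} puts the entries of $w_s$, and hence of $\xi_s$, in $E_{s+1}$. Let $S$ be the support of $\xi_s$. The nonzero vector $J_s^{-1}\xi_s=Ww_{s-1}$ lies in $L\cap\C^S$, which has dimension $|S|-q$. Since $x_s|_S$ is algebraic over $E_{s+1}(J_s^{-1}\xi_s)$, we get $\mu_s\le(|S|-q)+(N-|S|)$. These two bounds give
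\begin{equation}\label{eq_cases}
\begin{aligned}
&\epsilon_s\ge q-m_2\ge1&&\mbox{if }\gamma_s\ge N-m_2,\\
&\epsilon_s=\gamma_s-\mu_s\ge0&&\mbox{if }\gamma_s<N-m_2.
\end{aligned}
\end{equation}
In particular, the claim and \eqref{eq_increment2} show that $D_{s+1}-\nu_{s+1}\ge1$. On the other hand, $D_{s+1}\le\mu_s+\nu_{s+1}$ by \eqref{eq_upper2} and \eqref{eq_nu}. Hence $\gamma_s\ge\mu_s\ge1$.

We next show that $\epsilon_s+\epsilon_{s+1}\ge1$ for $1\le s<r$. By \eqref{eq_cases}, we may assume that $\gamma_s$ and $\gamma_{s+1}$ are both less than $N-m_2$. By Lemma~\ref{Lemma_cut}, $a_{s+1}\in\Lambda_{s+2}^N+R$, where $R$ is defined over $\Q$ and has dimension $\gamma_{s+1}$. Then \eqref{eq_step} gives
$$x_s\in E_{s+1}^N+V,\qquad V:=W^{-1}R+M .$$
Let $c\in V$ be rational, and choose $c'\in M$ with $W(c-c')\in R$. Since $\dim R+m_2+1\le N$, Lemma~\ref{Lemma_position}(i) gives $R\cap W(\C c+M)=0$. So $c=c'$, and $c=0$ by Lemma~\ref{Lemma_position}(iv). Thus Lemma~\ref{Lemma_C} applies to $a_s$, with $K=E_{s+1}\alg$ and $\Lambda=\Lambda_{s+1}$. It gives $\mu_s<\gamma_s$, that is, $\epsilon_s\ge1$.

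As $r\ge2N$, it follows that $\epsilon_1+\cdots+\epsilon_r\ge N$. Summing \eqref{eq_increment2} and using the claim, we find that $D_1\ge N+1$. This contradicts \eqref{eq_upper2}. $\blacksquare$

\section{Measured Solution-Map as an Embedding}\label{Sec_Embedding}

We now return to the framework of \cite{M}. Let $U\subset\R^m$ be compact, and let $X=[-1,1]^N$. A \emph{solution} for an input $\bar u\in U^\Z$ is a sequence $\bar x\in X^\Z$ satisfying \eqref{eqn1}. The pairs $(\bar u,\bar x)$ form a compact set $\mathcal S$ in the product topology. The \emph{reachable set} $X_U$ consists of the states that occur in solutions.

Let $\overleftarrow U$ be the space of left-infinite inputs. When $g$ has the USP, there is a continuous surjection $h:\overleftarrow U\to X_U$ such that every solution satisfies $x_n=h(\ldots,u_{n-2},u_{n-1})$ \cite[Sections 4 and 5]{M}. So the solution-map $\Psi$ and the causal mapping $H:(\ldots,u_{-2},u_{-1})\mapsto(\ldots,x_{-1},x_0)$ are continuous. We write $C\Psi$ and $CH$ for the maps obtained by applying $C$ to each term.

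Take $I_1=I_2=\{1,\ldots,m\}$ and $p\ge2m+1$. Let $\Omega$ be the interior of the set of weights that have both the DSP and the infinitesimal DSP. We say that $C$ \emph{records neurons} if it is a coordinate projection. In that case we also require, in the definition of $\Omega$, that $CA$ be injective. By Theorems~\ref{Thm1} and \ref{Thm2}, $\Omega$ is open and its complement is null. It does not depend on $U$.

\begin{Theorem}\label{Thm3}
Let $C$ have rank $p\ge2m+1$, let $(W,A)\in\Omega$, and let $U$ be compact.
\begin{enumerate}
\item[(i)] The map $(\bar u,\bar x)\mapsto\{Cx_n\}_{n\in\Z}$ embeds $\mathcal S$ in $(\R^p)^\Z$. There are $c,\beta>0$ such that any two elements of $\mathcal S$ satisfy, for all $n$,
$$\|x_n-x'_n\|+\|u_n-u'_n\|\le c\max_{0\le j\le2N}\|y_{n+j}-y'_{n+j}\|^\beta .$$
\item[(ii)] Suppose that $g$ has the USP. Then $C\Psi$ is an embedding. The map $CH$ is an embedding if and only if $u\mapsto Cg(u,x)$ is injective on $U$ for every $x\in X_U$.
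\item[(iii)] Suppose that $C$ records neurons. Then the injectivity condition in (ii) holds. The map $\Phi_T$ in \eqref{eq_Phi} is injective for $T\ge2N$, and is an immersion for $T\ge3N$. Further, there is $c>0$ such that any two elements of $\mathcal S$ satisfy, for all $n$,
$$\|x_n-x'_n\|+\|u_{n-1}-u'_{n-1}\|\le c\max_{0\le j\le3N}\|y_{n-j}-y'_{n-j}\| .$$
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof of (i).} Since $2N-p+1\le2N$, the DSP shows that $y_n,\ldots,y_{n+2N}$ determine $(x_n,u_n)$. So the map is a continuous injection on a compact space, and hence an embedding. On the space of pairs of trajectories of length $2N$, consider the real analytic functions
$$f_1=\|x_0-x_0'\|^2+\|u_0-u_0'\|^2,\qquad f_2=\sum_{j=0}^{2N}\|y_j-y_j'\|^2 .$$
The function $f_1$ vanishes wherever $f_2$ does. By the {\L}ojasiewicz inequality \cite[Theorem 6.4]{BM}, on any compact box $f_1$ is at most a constant times a positive power of $f_2$. This gives the estimate.

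\smallskip\noindent
{\bf Proof of (ii).} Under the USP, $\bar u\mapsto(\bar u,\Psi(\bar u))$ is a homeomorphism onto $\mathcal S$. So $C\Psi$ is an embedding by (i). Suppose that two left-infinite inputs have the same image under $CH$. By the DSP, $x_n=x_n'$ and $u_n=u_n'$ for all $n\le-2N$. Under the injectivity condition, $x_n=x'_n$ and $y_{n+1}=y'_{n+1}$ imply $u_n=u'_n$ and $x_{n+1}=x'_{n+1}$. By induction the inputs agree, and so $CH$ is an embedding. Conversely, suppose that $Cg(u,x)=Cg(u',x)$ with $u\ne u'$ in $U$ and $x\in X_U$. Appending $u$ and $u'$ to an element of $h^{-1}(x)$ gives two inputs with the same image under $CH$.

\smallskip\noindent
{\bf Proof of (iii).} Here $Cg(u,x)=\tanh(CWx+CAu+Cb)$. For every $x\in\R^N$, this is an injective immersion in $u$. The induction just used then shows that $\Phi_T$ is injective for $T\ge2N$. Let $T\ge3N$. A vector in the kernel of the derivative of $\Phi_T$ defines a variation \eqref{eq_variation} with $C\xi_t=0$ for $0\le t\le T$. By the infinitesimal DSP, $\xi_0=0$. If $\xi_t=0$ and $t<T$, then $C\xi_{t+1}=0$ gives $CA\eta_t=0$, so $\eta_t=0$ and $\xi_{t+1}=0$. Hence the kernel is trivial. An injective immersion is bi-Lipschitz on compact sets, and $x_{3N}$ is a Lipschitz function of $(x_0,u_0,\ldots,u_{3N-1})$. The estimate follows. $\blacksquare$

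\begin{Remark}\rm
There are finitely many ways to choose $2m+1$ neurons, so one open set of weights of full measure serves for all choices. By (iii), the recorded neurons then obey a closed equation
$$y_{n+1}=F(u_n;\,y_{n-3N},\ldots,y_n)$$
with $F$ Lipschitz. Under the USP, $CH$ conjugates the operation of appending an input value to the operation of appending the measurement given by $F$. This is the driven counterpart of the conjugacy in Takens' theorem.
\end{Remark}

We finally show that a measurement of lower rank does not suffice, even when the USP holds and the whole bi-infinite record is available. The proof of the claim below compares poles, a device familiar from the identification of tanh networks \cite{F}.

\begin{Theorem}\label{Thm4}
Let $1\le p\le2m$ and $N\ge4m+2$. Fix any $b$, any $C$ of rank $p$, and any compact $U\subset\R^m$ with nonempty interior. Then there is a nonempty open set of weights for which $g$ has the USP and $C\Psi$ takes the same value at two different constant inputs.
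\end{Theorem}

\noindent{\bf Proof.} By adding rows to $C$, we may assume that $p=2m$. After reordering the neurons and multiplying $C$ on the left by an invertible matrix, we have $C=[\,I\ \ B\,]$. Write $x=(x^{(1)},x^{(2)})$ and $b=(b^{(1)},b^{(2)})$ accordingly. The second block has at least $2m+2$ neurons. Choose interior points $u,u'$ of $U$ with $0<\|u'\|<\|u\|$.

\smallskip\noindent
{\bf Claim.} For each $\beta\in\R$, the following $2m+2$ functions of $r\in\R^m$ are linearly independent on every neighbourhood of $0$:
$$\tanh(r\cdot u+\beta),\quad r_j\sech^2(r\cdot u+\beta),\quad\tanh(r\cdot u'+\beta),\quad r_j\sech^2(r\cdot u'+\beta)\qquad(1\le j\le m).$$

\noindent{\bf Proof of Claim.} Suppose there is a relation with respective coefficients $c,d_j,c',d'_j$. The vectors $r^0$ with $|r^0\cdot u|>|r^0\cdot u'|>0$ form a nonempty open set. Put $r=\zeta r^0$, and continue the relation to complex $\zeta$. At $\zeta=(i\pi/2-\beta)/(r^0\cdot u)$, the terms involving $u'$ are regular. The double pole there gives $d\cdot r^0=0$, and the simple pole then gives $c=0$. Varying $r^0$, we get $d=0$. The same argument at a pole of the remaining terms gives $c'=0$ and $d'=0$. This proves the claim.

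\smallskip
Let $\varphi(s)=\tanh(A_2s+b^{(2)})$. By the claim, we can choose the rows of $A_2$ one after another, as small as we like, so that the matrix
\begin{equation}\label{eq_rank}
[\,\varphi(u)\ \ D\varphi(u)\ \ \varphi(u')\ \ D\varphi(u')\,]
\end{equation}
has rank $2m+2$. Take them so small that $B(\varphi(u)-\varphi(u'))\in(-1,1)^{2m}$. Consider the weights
$$W=\begin{pmatrix}0&W_{12}\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}0\\A_2\end{pmatrix}.$$
The constant input $s$ has a constant solution, whose measurement is
$$\Theta(s)=\tanh(W_{12}\varphi(s)+b^{(1)})+B\varphi(s).$$
The columns of \eqref{eq_rank} are independent. So, by choosing $W_{12}$, we can give the first term any values in $(-1,1)^{2m}$ and any derivatives at $u$ and $u'$. Choose the values $0$ at $u$ and $B(\varphi(u)-\varphi(u'))$ at $u'$. Then $\Theta(u)=\Theta(u')$. Choose the derivatives so that the square matrix $[\,D\Theta(u)\ \ {-D\Theta(u')}\,]$ is invertible.

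For small $\varepsilon>0$, the matrix $W$ has operator norm less than $1$ with respect to the norm $\max(\varepsilon\|x^{(1)}\|_\infty,\|x^{(2)}\|_\infty)$. The map $\tanh$ is nonexpansive in this norm. Hence, for all nearby weights, the maps $g(s,\cdot)$ are uniform contractions, and $g$ has the USP. Their fixed points, and therefore $\Theta$, depend smoothly on $s$ and on the weights. By the implicit function theorem, for all nearby weights the equation $\Theta(s)=\Theta(s')$ has a solution close to $(u,u')$. $\blacksquare$

\begin{Remark}\rm
The window also has the right order in $N$. If $p>m$ and $\Phi_T$ is injective, then invariance of domain gives $N+mT\le p(T+1)$, that is, $T\ge(N-p)/(p-m)$.
\end{Remark}

\section{Conclusions}\label{Sec_Conclusions}

A causal embedding in the sense of \cite{M} says that the full state of a driven system retains an arbitrary input. Takens' theorem says that a small observation of an autonomous system retains its full state. We have shown that a tanh network with generic weights does both at once. Any $2m+1$ of its neurons determine the input and the remaining neurons from a window of length linear in $N$, and the reconstruction is Lipschitz on compact input spaces. In particular, this holds with probability one whenever the weights are drawn from a distribution with a joint density. For $m\ge1$ and $N\ge4m+2$, every linear measurement of smaller rank fails on an open set of weights. The USP plays no part in the recovery. Its role is to make the measurements a function of the input, so that the recovery becomes an embedding of the input space.

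The results have limits. The weights are assumed known, and we obtain no bounds on the constants in Theorem~\ref{Thm3}. Sparse or symmetric matrices $W$ form null sets and are not covered, and neither are leaky or continuous-time networks. It would be useful to know which patterns of connections retain the threshold $2m+1$, and how many further neurons must be recorded to keep the reconstruction well conditioned as $N$ grows.

\end{document}
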